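# Learning everything from random circuit sampling is as easy as learning anything

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random circuit sampling (RCS) exercises a whole quantum processor at once, yet its output is usually reduced to one number. Manole *et al.* showed that the same bitstrings reveal the rates of individual errors. They assumed a known list of errors, independent Porter–Thomas statistics, and side information from a simulator or a noiseless quantum computer. Here we work with the circuits themselves, at any depth, and allow after every gate an arbitrary unknown two-qubit channel of infidelity up to 1/4. We prove that learning all of these channels is equivalent to merely telling the bitstrings from uniform noise. On chains, square grids and hypercubes, any algorithm for the second task yields complete tomography of the device, with polynomial overhead in samples and time and no gauge ambiguity. For unital noise on layouts whose light cones fill the system in logarithmic depth, the sample complexity at accuracy $\epsilon$ is $1/(h\epsilon)^2$, where $h$ is the Hellinger distance of the data from uniform. This holds up to factors polynomial in the circuit size and $\log(1/h)$. We also show that the noisy device can serve as its own reference computer.

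## I. Introduction

The errors of a quantum processor in full operation can differ from those of its isolated components. RCS probes full operation, and cross-entropy benchmarking (XEB) summarizes the outcome by a proxy for the fidelity [1].

Manole, Mark, Gong, Ye, Polyanskiy and Choi [2] asked how much more the data contain. Following Ref. [3], they modeled the output as a mixture of independent Porter–Thomas distributions, one for each error on a known list. They found the minimax rates for the mixture weights in three regimes: exact classical simulation, samples from a noiseless reference computer, and no side information. They left open the case of a noisy reference.

For an actual circuit their question remains. Nearby errors do not produce independent distributions. Coherent and nonunital errors do not produce mixtures, and at a constant error rate almost every shot contains many errors. The three regimes also do not exhaust the possible algorithms, since an analyst who knows the gates may use them in any way.

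In this work we answer the question by a reduction. Call a device *detected* if its bitstrings can be told from uniformly random ones, given the circuits. Any benchmark must achieve at least this. We show that it is also enough: a detector, used as a black box, yields the full noise channel at every location in space and time, together with every preparation and readout error. The converse holds as well. The cost of *in situ* tomography, in both samples and computation, is therefore the cost of detection up to polynomial factors.

The same method gives explicit estimators in the three regimes of Ref. [2], on any layout. In particular, it allows a noisy reference whose noise is unknown.

## II. Overview

The output probability of a noisy circuit is a sum over Pauli paths. The coefficient of a path is a product of matrix elements of the noise, one for each gate. Two paths that differ only near one gate share all their other factors, so suitable ratios isolate the noise at that gate. However, in a deep circuit each path is far too faint to measure.

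A detector supplies the missing amplification. It must correlate with a large sum of paths, although we do not know which. We run it on a circuit description in which a few gates have been replaced by fresh random ones, and correlate its answer with the gates that were actually applied. This lets us choose the paths locally while the detector sums over their unknown remainder. The remainder cancels exactly in a cross ratio.

The main difficulty is that the detector may ignore the location of interest. We reroute its paths by grafting on detours, each of which starts and ends on the path. A detour of length $L$ costs a factor $e^{O(L)}$. If light cones fill the system quickly, short detours always exist. On a lattice they need not. There we show that paths which avoid a section of a light cone have so little total weight that no detector can rely on them.

**Related Work.** Beyond Ref. [2], the closest result is that of Gong *et al.* [4], who estimate coherent and incoherent signals in scrambling circuits that can be simulated, when the total signal strength is small. Liu *et al.* [5] estimate the total noise per layer from RCS. Helsen *et al.* [6] reconstruct time-independent noise from random sequences of varying length. For Clifford circuits, Pauli noise can be learned up to known ambiguities [7,8]. Sakai and Yamashiro [9] fit general channels to many circuits and study identifiability numerically. Vyas [10] recovers coherent errors by correlating outcomes with recorded random gates. We know of no earlier reduction from tomography to detection for RCS.

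Several ingredients are borrowed. The orthogonality of Pauli paths is from Ref. [11]. Isolating a factor by ratios around a fixed background is standard for graphical models [12]. Rerandomizing part of a sample, and the hybrid argument, come from cryptographic search-to-decision reductions [13]. Lemma 6 uses the positivity of two-copy expansions [14,15], and Lemma 7 uses an inequality of Tran *et al.* [16]. We prove both facts where they are needed.

## III. Learning from bitstrings

### A. Random circuit sampling as a statistical model

A *layout* consists of $T\ge2$ layers of disjoint two-qubit gates on $N\ge4$ qubits, with $k$ gates in total. Put $d=2^N$. A layer is *complete* if it acts on every qubit. A *wire* is a segment of a qubit line between two consecutive operations, directed forward in time.

A *device* prepares unknown one-qubit states $\rho_1,\dots,\rho_N$. At each location $g$ it applies a known Haar-random gate $U_g$, followed by an unknown two-qubit channel $\mathcal N_g$. It then measures in the computational basis. The channels may vary arbitrarily with $g$, but do not depend on the gates drawn. For Pauli operators $a,b,c$, write

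$$r_j(a)=\operatorname{tr}(a\rho_j),\qquad \mathcal N_g(c|b)=\tfrac14\operatorname{tr}[c\,\mathcal N_g(b)].$$

Two conditions are assumed throughout.

**(L)** The first and last layers are complete, as is at least one of any two consecutive layers. No two gates are joined by two wires.

**(N)** $r_j(Z)\ge1/2$ and $\mathcal N_g(b|b)\ge1/2$ for all $j,g,b$.

Condition (N) holds if every preparation and every channel has (process) infidelity at most $1/4$. The total number of errors is unrestricted.

To *learn the device to accuracy* $\epsilon\le1$ is to estimate every $r_j(a)$ and every $\mathcal N_g(c|b)$ within $\epsilon$, simultaneously, with probability $0.99$. In the last layer we ask only for $c\in\{I,Z\}^2$. These rows describe the noisy readout, and the others do not affect the data.

A *sample* is a pair $\xi=(U,z)$ of a fresh circuit and one bitstring. Let $P$ be its law, and let $\nu$ be the law when $z$ is uniform and independent of $U$. The density of $P$ with respect to $\nu$ is $f(\xi)=d\,p(z|U)$. An algorithm *detects* the device if its acceptance probability on samples from $P$ exceeds that on samples from $\nu$ by $1/4$.

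We use two operations on recorded samples. Neither changes the experiment.

*Refreshing.* Call the gates and the output bits *nodes*. For a set $A$ of nodes, $\xi^A$ is $\xi$ with the entries in $A$ replaced by fresh Haar gates and uniform bits.

*Twirling.* Draw an independent uniform Pauli on each wire, from $\{I,Z\}$ on input wires. Multiply each recorded gate on both sides by the adjacent Paulis, and flip each bit whose wire carries $X$ or $Y$. The result has the law $\bar P$ of the *twirled device*, which keeps only the parameters $r_j(Z)$ and $\mathcal N_g(b|b)$ (Appendix A). This is randomized compiling [17], carried out after the fact.

Below, $P^\circ$ denotes $\bar P$. If all the channels are unital, one may instead take $P^\circ=P$.

A *score* is a real function $W(\xi)$, possibly randomized. Its *signal-to-noise ratio* is $\delta/\sigma$, where

$$\delta=\mathbb E_{P^\circ}W-\mathbb E_\nu W,\qquad \sigma^2=\max_A\ \mathbb E_{\xi\sim P^\circ}W(\xi^A)^2 .\tag{1}$$

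Examples are XEB, an approximate simulation, or the verdict of any test. A score bounded by one has $\sigma\le1$.

### B. Estimators

A *label* of a gate $g$ is a pair $(a_g,b_g)$ of two-qubit Paulis. Either both equal $II$ and the gate is *inactive*, or neither does and it is *active*. The *character* of the label is $1$ in the first case and $\frac{\sqrt{15}}4\operatorname{tr}(b_gU_ga_gU_g^\dagger)$ in the second. An output bit has label $I$ or $Z$, with character $1$ or $(-1)^{z_j}$. For a labeling $x$ of a set of nodes, $\chi_x$ is the product of the characters.

Each wire inherits a Pauli from the node it enters, namely a factor of $a_g$ or the label of the bit. We write $c_g$ for the pair on the wires leaving $g$.

For labelings $x,y$ of a set $A$, define

$$M_A(x,y)=\mathbb E_{\xi\sim P}\big[\chi_x(\xi)\,\chi_y(\xi^A)\,W(\xi^A)\big].\tag{2}$$

This can be estimated from samples and evaluations of $W$.

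Fix a gate $g$. Its *guard wires* are the other outgoing wire of each predecessor gate and the other incoming wire of each successor gate. There are at most four. Its *core* consists of $g$, the adjacent nodes, and the nodes that the guard wires enter. It has at most seven nodes.

A labeling is *saturated* at $g$ if the predecessors of $g$ are active and no guard wire carries $I$. A *frame* for $g$ is a tuple $(W,A,x,y)$ in which $A$ contains the core and $x$ is saturated. Its *strength* is $|M_A(x,y)|$.

Given a frame, form $x[a,b,c]$ from $x$ as follows. Give $g$ the label $(a,b)$, put $c$ on its outgoing wires, and then reset $b_u=c_u$ for each predecessor $u$. Write $\mu(a,b,c)=M_A(x[a,b,c],y)$. For every frame of positive strength, we show in Appendix B that

$$\mathcal N_g(c|b)=\sqrt{15}\ \frac{\mu(ZI,b,c)\,\mu(IZ,ZZ,ZZ)}{\mu(II,II,II)\,\mu(ZZ,ZZ,ZZ)}\qquad(b\ne II),\tag{3}$$

$$\mathcal N_g(c|II)=\frac{\mu(II,II,c)}{\mu(II,II,II)},\qquad r_j(a)=\frac{\mu(aZ,ZZ,ZZ)}{\mu(IZ,ZZ,ZZ)}.\tag{4}$$

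In the last formula, $g$ is in the first layer and $j$ is its first qubit. The second qubit is symmetric.

The *cross-ratio estimator* takes a list of frames for each gate and estimates their moments by medians of means. It selects the frame with the largest estimated $|\mu(II,II,II)|$ and evaluates (3) and (4).

### C. Complexity of Error Learning

Let $R\le T$ be the least integer such that any two gates at least $R$ layers apart are joined by a directed path. A layout that cycles through the directions of a hypercube has $R\le\log_2N$. For lattices, where $R$ is large, we use a condition on the *noiseless* layout.

**(M)** There is $\kappa>0$ such that every window of $\ell\ge\kappa^{-1}\log N$ consecutive layers, beginning and ending with a complete layer, has two properties.

1. Each gate in either end layer is joined by directed paths to at least $\min\{\kappa\ell,N/2\}$ gates in the other.
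2. The unitary $U$ of the window satisfies $\mathcal Z:=d^2\,\mathbb E|\langle0^N|U|0^N\rangle|^4\le2+e^{-\kappa\ell}$.

The first property is immediate for brickwork lattices. The second is anticoncentration in logarithmic depth. It follows from the known bound $\log\mathcal Z\le\log2+C_0Ne^{-c_0\ell}$, with constants $C_0,c_0>0$. See Ref. [14] for the ring, and Ref. [18, Eq. (12)] for the open chain and the square grid. These layouts satisfy (M) with $\kappa$ independent of $N$ and $T$.

Our main result is the following. Here and below, $C$ and $c$ are universal constants.

**Theorem 1.** *Given a score with signal-to-noise ratio at least $\eta\in(0,1]$, the device can be learned to accuracy $\epsilon$ from*

$$n=\Gamma\,\frac{\log k}{\eta^2\epsilon^2}$$

*samples, using at most $\Gamma kn$ evaluations of the score and $\mathrm{poly}(\Gamma,k,n)$ further operations. One may take*

*(i) $\Gamma=(Ne^R)^C$ on any layout;*

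*(ii) $\Gamma=(N/\eta)^{C_\kappa}$ under (M), where $C_\kappa$ depends only on $\kappa$.*

The score needs to succeed only on the twirled device. The estimator nevertheless recovers the coherent and nonunital errors of the original one.

For the converse, define the *$(g,\vartheta)$-rotation* of a device by inserting the extra error $V=e^{-i\vartheta XI/2}$ between $U_g$ and $\mathcal N_g$.

**Corollary 1.** *Suppose that $R=O(\log N)$, or that (M) holds with fixed $\kappa$. Let $\mathcal C$ be any class of devices that is closed under twirling.*

*(i) If an $n$-sample algorithm detects every device in $\mathcal C$, then every device in $\mathcal C$ can be learned to accuracy $\epsilon$ with $\mathrm{poly}(k,n,1/\epsilon)$ samples, operations and calls to that algorithm.*

*(ii) Fix $g$ and $\vartheta\in(0,1]$. If an algorithm learns the devices in $\mathcal C$ and their $(g,\vartheta)$-rotations to accuracy $\vartheta/20$, then two calls to it detect every device in $\mathcal C$.*

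Any class defined by bounds on the infidelities is closed under twirling. For such a class, efficient tomography from deep RCS data stands or falls with efficient testing against uniform noise. No efficient test of this kind is known. Any future one, including a heuristic that simulates only a small part of the signal, will also characterize every gate.

We next determine the sample complexity. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 2.** *(i) If $H(P^\circ,\nu)\ge h$, then the device can be learned to accuracy $\epsilon$ from $\Gamma k\log(2k/h)/(h\epsilon)^2$ samples, where $\Gamma$ is as in Theorem 1 with $\eta=h/6$.*

*(ii) If $H(P,\nu)\le h$, then detection requires $c/h^2$ samples. For every gate $g$ and every $\epsilon\le1/7$, an estimator that learns both the device and its $(g,7\epsilon)$-rotation to accuracy $\epsilon$ requires $c/(h\epsilon)^2$ samples.*

For unital noise and $R=O(\log N)$, the two bounds match, device by device, up to $\mathrm{poly}(k,\log(2/h))$. This is an all-or-nothing law. With far fewer than $1/h^2$ samples, a number that may be exponentially large, the data look uniform. With polynomially many times more, they determine every channel. On lattices we obtain only a polynomial relation between the two thresholds.

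The fidelity can be learned as well. By Appendix A, the mean fidelity of the state entering the last layer is a polynomial in the $r_j(Z)$ and $\mathcal N_g(b|b)$, with nonnegative coefficients and degree at most $k+N$. By (N), accuracy $\epsilon/(k+N)$ determines it to *relative* error $O(\epsilon)$. This remains true at noise rates where XEB no longer tracks the fidelity [19].

We finally return to the three regimes of Ref. [2], now on an arbitrary layout. A *reference* is any second device with the same layout and unknown noise satisfying (N). Draw $J$ circuits and take $n$ shots of each on the device. For each circuit and each gate $g$, refresh the core of $g$, twirl, and take $m$ shots of the resulting circuit on the reference. The case $m=\infty$ means exact output probabilities. With primes denoting the reference, put

$$F=\prod_jr_j(Z)\prod_g\min_b\mathcal N_g(b|b),\qquad K=\max\{\mathbb E_\nu f^4,\ \mathbb E_\nu f'^4\}.$$

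For depolarizing noise, $F$ is the probability that no depolarization occurs. For Pauli noise, convexity bounds $K$ by its noiseless value, which is about $24$ under Porter–Thomas statistics.

**Theorem 3.** *Collision counts between the device and the reference suffice to learn the device to accuracy $\epsilon$ whenever*

$$J\ \ge\ \frac{CK\log k}{(FF'\epsilon)^2}\Big(1+\frac d{nm}\Big).$$

Classical simulation is the case $m=\infty$, $F'=1$. Complete tomography then has the familiar $1/F^2$ cost of XEB. For finite $m$, the birthday scale $nm\asymp d$ of Ref. [2] survives with a noisy reference. The reference may be the device itself, in which case no simulation and no trusted hardware are needed.

**Proposition 1.** *With no side information, the device can be learned to accuracy $\epsilon$ from $n=C^T\log k/\epsilon^2$ samples in time $C^Tkn$.*

This is polynomial at logarithmic depth. In the mixture model of Ref. [2], errors cannot be located at all without side information. The difference is that we use the description of the gates.

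## IV. Outlook

Our estimators use many circuits, whereas those of Ref. [2] use one. For general channels one circuit cannot suffice, because a small rotation on a wire can be moved through the next gate without changing the output. We have not optimized constants, and those in the proofs are far too large for direct use.

Three questions remain. The first is whether the two bounds of Theorem 2 match on lattices. The second is whether the equivalence extends to noise correlated across gates. The third is whether it extends to fixed entangling gates, where a gauge freedom is unavoidable [7].

---

# Supplementary Material

## Appendix A: Notation and the Pauli Expansion

A wire runs from its *tail* to its *head*. A labeling of all nodes is *full*, and $0$ is the labeling by identities. We write $|x|$ for the number of active gates and $x_j$ for the Pauli on input wire $j$. If $x$ labels $A$ and $x'$ labels its complement, $xx'$ is the combined labeling.

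The characters are orthonormal under $\nu$, by Schur orthogonality for the 15-dimensional adjoint representation. Put $\hat W(x)=\mathbb E_\nu[\chi_xW]$, averaging also over any internal randomness of $W$. The density of the noiseless device is $f_0$.

We use three facts about channels.

- Trace preservation gives $\mathcal N(II|II)=1$ and $\mathcal N(II|b)=0$ for $b\neq II$.
- A unital channel also has $\mathcal N(c|II)=0$ for $c\ne II$.
- Since $\|\mathcal N^\dagger(c)\|\le1$, every channel has $\sum_b\mathcal N(c|b)^2=\frac14\operatorname{tr}\mathcal N^\dagger(c)^2\le1$.

**Lemma 1.** *We have $f=\sum_x\hat f(x)\chi_x$, summed over full labelings, where*

$$\hat f(x)=15^{-|x|/2}\prod_jr_j(x_j)\prod_g\mathcal N_g(c_g|b_g).\tag{A1}$$

*Moreover,*

$$M_A(x,y)=\sum_{x'}\hat f(xx')\,\hat W(yx').\tag{A2}$$

*Proof.* Expand the state in the Pauli basis before and after each gate. The preparations contribute $d^{-1}\prod_jr_j(x_j)$, and each channel contributes $\mathcal N_g(c_g|b_g)$. Each gate contributes $\frac14\operatorname{tr}(b_gU_ga_gU_g^\dagger)$, which vanishes if exactly one of $a_g,b_g$ is $II$. The measurement removes $X$ and $Y$ and contributes the characters of the bits. This proves (A1).

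For (A2), write (2) as an integral against $\nu$ and integrate first over the true and the fresh entries in $A$. The true entries give $\sum_{x'}\hat f(xx')\chi_{x'}$. Integrating $\chi_{x'}\chi_yW$ over the fresh and the remaining entries gives $\hat W(yx')$. ∎

For a set $D$ of gates, the score $\xi\mapsto W(\xi^D)$ has coefficient $\hat W(x)$ if $D$ is inactive in $x$, and zero otherwise.

Call a full labeling *diagonal* if $b_g=c_g$ for all $g$ and $x_j\in\{I,Z\}$ for all $j$. Twirling preserves $\nu$ and multiplies $\chi_x$ by a product of commutation signs. The mean of this product is $1$ if $x$ is diagonal and $0$ otherwise. Twirling therefore deletes the nondiagonal coefficients of a density or a score. By (A1), $\bar P$ is the law of the twirled device, whose channels are Pauli channels. Twirling also commutes in distribution with refreshing.

## Appendix B: The Cross-Ratio Estimator

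**Lemma 2.** *For each frame there is a number $\beta$ with $|\beta|\ge|M_A(x,y)|$ such that*

$$\mu(a_1a_2,b,c)=\beta\,15^{-\mathbf 1[b\ne II]/2}\,\lambda_1(a_1)\,\lambda_2(a_2)\,\mathcal N_g(c|b).\tag{B1}$$

*Here $|\lambda_i|\le1$ and $\lambda_i(I),\lambda_i(Z)\ge1/2$. In the first layer, $\lambda_i$ is the function $r_j$ of the corresponding qubit.*

*Proof.* By (L), the predecessors of $g$ are distinct, as are its successors. The guard wires keep these gates active whatever is placed on the wires of $g$. Hence $x[a,b,c]$ is a valid labeling.

Apart from the power of $15$ belonging to $g$, only three factors of (A1) involve the modified labels. They are the factor of $g$ and those of its two predecessors or preparations. All three depend only on labels in the core, so they can be taken out of the sum (A2). Call the remaining sum $\beta$. It is the same for $x$ and for every $x[a,b,c]$.

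For $x$, the extracted factors have modulus at most one, so $|\beta|\ge|M_A(x,y)|$. For $x[a,b,c]$, the factor of the $i$th predecessor is a diagonal entry of its channel and depends on $(a,b,c)$ only through $a_i$. Condition (N) completes the proof. ∎

Substituting (B1) proves (3) and (4).

**Lemma 3.** *Suppose that a list of frames for $g$ contains one of strength at least $s>0$, and that every $\mu$ in the list is estimated within $c\epsilon s$. Then the cross-ratio estimator has error at most $\epsilon$ at $g$.*

*Proof.* In every frame, $|\beta|/4\le|\mu(II,II,II)|\le|\beta|$. For small $c$, the selected frame therefore has $|\beta|\ge s/8$. Each moment in (3) and (4) has modulus at most $|\beta|$. Each moment in a denominator has modulus at least $|\beta|/(8\sqrt{15})$. The ratios thus change by at most $Cc\epsilon s/|\beta|\le\epsilon$. ∎

We also use the standard bound for medians of means. With $C(v/\tau^2)\log(2q)$ independent observations, $q$ means of variance at most $v$ are all estimated within $\tau$ with probability $0.999$.

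## Appendix C: Proofs of Lower Bounds

The $(g,\vartheta)$-rotation has density $f(\dots,VU_g,\dots)$. Its samples can therefore be obtained from samples of the device, by replacing the recorded gate $U_g$ with $V^{-1}U_g$. This relabeling preserves $\nu$.

**Lemma 4.** *For $0<\vartheta\le1$, the rotation changes some parameter to be learned by at least $\vartheta/3$. Its law $P_\vartheta$ satisfies $H(P,P_\vartheta)\le C\vartheta\,H(P,\nu)$.*

*Proof.* The vector $(\mathcal N_g(ZI|ZI),\mathcal N_g(ZI|YI))$ has length at least $1/2$ and is rotated through the angle $\vartheta$. One coordinate moves by at least $\sin(\vartheta/2)/\sqrt2\ge\vartheta/3$.

Now fix the bitstring and all other gates, and regard $f$ as a function of $U=U_g$. Purifying the states and channels gives $f(U)=\|\mathcal L(U)\|^2$ for a linear map $\mathcal L$ on $4\times4$ matrices. The Haar mean of $f$ is $f_*=\|\mathcal L\|_{\rm HS}^2/4$. Hence

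$$\|\mathcal L(X)\|^2\le16f_*\|X\|^2,\tag{C1}$$

with the operator norm on the right. We may assume $f_*>0$.

Let $\Delta=\sup_U|f-f_*|$. The function $f-f_*$ lies in the span of the 225 nonconstant characters. On this fixed space the supremum norm, the $L^2$ norm and the Lipschitz constant are equivalent. Since $f\le16f_*$,

$$\mathbb E_U\big(\sqrt f-\sqrt{f_*}\big)^2\ge\frac{\mathbb E_U(f-f_*)^2}{25f_*}\ge\frac{c\Delta^2}{f_*}.\tag{C2}$$

We claim that

$$\big(\sqrt{f(VU)}-\sqrt{f(U)}\big)^2\le C\vartheta^2\Delta^2/f_*.\tag{C3}$$

If $\Delta\le f_*/2$, the left side is at most $(f(VU)-f(U))^2/(2f_*)$, and the Lipschitz bound applies. If $\Delta>f_*/2$, then by (C1) it is at most $\|\mathcal L((V-I)U)\|^2\le4\vartheta^2f_*\le16\vartheta^2\Delta^2/f_*$.

Integrating (C2) and (C3) over the fixed variables gives $H(P,P_\vartheta)\le C\vartheta H(P,P^g)$, where $P^g$ is the law with $g$ refreshed. Refreshing preserves $\nu$, so $H(P^g,\nu)\le H(P,\nu)$ by data processing. Thus $H(P,P^g)\le2H(P,\nu)$. ∎

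## Appendix D: Proofs of Upper Bounds

### 1. Grafting detours

Let $E$ be the set of wires of some directed paths that together cover the guard wires of $g$. Each path starts at a gate or a preparation, and ends at a gate or an output bit. Endpoints that are gates are called *anchors*. Let $A$ consist of the core of $g$, the nodes incident to $E$, and the successors of all gates that are tails of wires in $E$. Then $|A|\le3|E|+7$.

**Lemma 5.** *Let $y$ be a labeling of $A$ in which all anchors are active. There is a labeling $x$, saturated at $g$, such that for every score*

$$|M_A(x,y)|\ge2^{-|E|}\,15^{-|A|/2}\,|M_A(y,y)|.$$

*Proof.* Starting from $y$, put $Z$ on every wire of $E$. Then set $b_u=c_u$ for every gate $u$ that is the tail of such a wire. Call the result $x$.

We check that $x$ is valid. A tail $u$ has $b_u\ne II$. It also has $a_u\ne II$, because it is either an anchor or the head of a wire in $E$. A head that is not a tail is an output bit or an anchor, and its new label is valid in both cases. The labeling is saturated because the predecessors of $g$ are tails of guard wires.

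Apart from powers of $15$, the only factors of (A1) that change belong to the gates and preparations from which wires of $E$ leave. There are at most $|E|$ of these factors, and they depend only on labels in $A$. Each has modulus at most $1$ for $y$, and is at least $1/2$ for $x$ by (N). Taking them out of (A2) leaves the same sum for $M_A(x,y)$ and $M_A(y,y)$. Finally, at most $|A|$ gates have become active. ∎

### 2. Paths with large holes have little weight

**Lemma 6.** *Assume (M), and let the device be unital. Let $L\ge\kappa^{-1}\log N$, and let $s$ be a complete layer with $L\le s\le T-L+1$. Let $B$ be a set of at least $\min\{\kappa L,N/2\}$ gates in layer $s$. Then*

$$\sum_{x\ne0:\ B\text{ inactive}}\hat f(x)^2\le8e^{-\kappa L}.$$

*If $B$ is an entire complete layer, the sum vanishes, without (M) and for any $s$.*

*Proof.* Suppose $\hat f(x)\ne0$. By unitality, each gate has a nonidentity incoming wire exactly when it has a nonidentity outgoing wire. If $x\neq0$, such wires therefore contain a path from an input to an output. This path meets an active gate in every complete layer, which proves the last assertion. We may now assume $\kappa L<N/2$.

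*Step 1: removing the noise.* Group the labelings by their set of nonidentity wires. Within a group, the sum of $\hat f(x)^2$ factorizes. A nonidentity input contributes $\sum_{a\ne I}r_j(a)^2\le1$. An active gate contributes

$$\tfrac1{15}\sum_c\sum_{b\ne II}\mathcal N_g(c|b)^2\le\tfrac1{15}\sum_c1,$$

where $c$ runs over the allowed pairs with the prescribed support. Both bounds are equalities without noise. It suffices to treat $f_0$.

*Step 2: cutting the circuit.* Write each gate of layer $s$ as a product of two independent Haar gates, and cut between them. Let $\psi$ be the state at the cut. Let $\phi$ be $|z\rangle$ evolved backward to the cut, with $z$ uniform. These states are independent, and

$$f_0=\sum_Q\langle Q\rangle_\psi\langle Q\rangle_\phi,$$

summed over $N$-qubit Paulis. Averaging the gates of $B$ keeps the terms in which $Q$ is the identity on the qubits of $B$. Distinct terms are orthogonal, because the law of $\psi$ is invariant under Paulis. The sum to be bounded therefore equals

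$$\sum_{Q\ne I,\ Q_B=I}\alpha(Q)\,\alpha'(Q),\qquad \alpha(Q)=\mathbb E\langle Q\rangle_\psi^2,\quad\alpha'(Q)=\mathbb E\langle Q\rangle_\phi^2.\tag{D1}$$

*Step 3: $\alpha$ is nearly flat.* Let $\Omega=\mathbb E(|\psi\rangle\langle\psi|)^{\otimes2}$, and let $S_Y$ swap the two copies of the qubits in a set $Y$. Then $\Omega=\sum_Yw_YS_Y$ with all $w_Y\ge0$. Indeed, the first layer produces $(I+S_{\{i,j\}})/20$ on each pair. A later gate on $\{i,j\}$ fixes $I$ and $S_{\{i,j\}}$, and maps each of $S_{\{i\}}$ and $S_{\{j\}}$ to $\frac25(I+S_{\{i,j\}})$.

Since $\operatorname{tr}(\Omega S_Y)\le1$,

$$\sum_Q\alpha(Q)^2\le d^2\operatorname{tr}\Omega^2\le d^2\sum_Yw_Y=d^2\,\mathbb E|\langle0^N|\psi\rangle|^4\le2+e^{-\kappa L}.$$

Also $\alpha(I)=1$, and purity gives $\sum_{Q\ne I}\alpha(Q)=d-1$. Hence

$$\sum_{Q\ne I}\Big(\alpha(Q)-\frac1{d+1}\Big)^2\le e^{-\kappa L}+\frac2{d+1}.$$

At most $d^216^{-|B|}$ Paulis occur in (D1). The sum of $\alpha(Q)^2$ over them is thus at most

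$$2\cdot16^{-|B|}+2e^{-\kappa L}+4/d\le8e^{-\kappa L}.$$

The same bound holds for $\alpha'$, since reversing a window does not change $\mathcal Z$. Cauchy–Schwarz in (D1) finishes the proof. ∎

### 3. Noiseless circuits are saturated everywhere

**Lemma 7.** *For every layout and every gate $g$, we have $\sum_{x\text{ saturated at }g}\hat f_0(x)^2\ge1/81$.*

*Proof.* Insert independent one-qubit Haar gates $u_e$ on the $r\le4$ guard wires. They can be absorbed into the adjacent gates, so the law of the circuit is unchanged. Averaging $u_e$ keeps the labelings with $I$ on $e$. Without noise, a gate with a nonidentity outgoing wire is active. The saturated part of $f_0$ is therefore

$$f_{\rm sat}=\prod_e(1-\mathbb E_{u_e})f_0 .$$

Fix the two-qubit gates and the bitstring. Put $|u\rangle=(u\otimes I)(|00\rangle+|11\rangle)$. The amplitude is linear in each $u_e$, so $f_0=|\langle\Psi|\bigotimes_e|u_e\rangle|^2$ for some vector $\Psi$ on $2r$ qubits. We have

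$$|u\rangle\langle u|=\tfrac12\Big(I+\sum_{a,b\ne I}O_{ab}(u)\,a\otimes b^{\mathsf T}\Big),$$

where the entries of the rotation matrix $O(u)$ are orthogonal, with mean zero and variance $1/3$. Hence

$$\mathbb E_uf_0=2^{-r}\|\Psi\|^2,\qquad \mathbb E_uf_{\rm sat}^2=12^{-r}\sum_{Q\in\{X,Y,Z\}^{2r}}\langle\Psi|Q|\Psi\rangle^2 .$$

The last sum is the expectation of $\prod_i(2S_{\{i\}}-I)$ in $\Psi^{\otimes2}$. This operator has eigenvalue $(-3)^q$ when $q$ sites are antisymmetric. Only even $q$ occur, because $\Psi^{\otimes2}$ is symmetric. The sum is thus at least $\|\Psi\|^4$.

It follows that $\mathbb E_uf_{\rm sat}^2\ge3^{-r}(\mathbb E_uf_0)^2$. Average over the remaining variables, and use Jensen's inequality with $\mathbb E_\nu f_0=1$. ∎

### 4. A nearly optimal score

**Lemma 8.** *Let $h_*=H(P^\circ,\nu)>0$. Let $\tilde P$ have density $\tilde f$ and satisfy $H(\tilde P,P^\circ)\le h_*/10$. Then $W=(\tilde f-1)/(\tilde f+1)$ has signal-to-noise ratio at least $h_*/6$.*

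*Proof.* Put $\Lambda=\mathbb E_\nu[(\tilde f-1)^2/(\tilde f+1)]$. It lies between $H^2(\tilde P,\nu)$ and $2H^2(\tilde P,\nu)$, so $0.9h_*\le\sqrt\Lambda\le1.56h_*$. Direct computation gives

$$\mathbb E_{\tilde P}W-\mathbb E_\nu W=\mathbb E_{\tilde P}W^2+\mathbb E_\nu W^2=\Lambda .$$

Since $|W|\le1$, the triangle and Cauchy–Schwarz inequalities give, for any laws $P_1,P_2$,

$$\|W\|_{L^2(P_1)}\le\|W\|_{L^2(P_2)}+H(P_1,P_2),$$

$$|\mathbb E_{P_1}W-\mathbb E_{P_2}W|\le H(P_1,P_2)\big(\|W\|_{L^2(P_1)}+\|W\|_{L^2(P_2)}\big).$$

Every refreshed version of $P^\circ$ is within $h_*$ of $\nu$. Thus $\sigma\le\sqrt\Lambda+h_*\le2.56h_*$. Also

$$\delta\ge\Lambda-0.1h_*\big(2\sqrt\Lambda+0.1h_*\big)\ge0.48h_*^2 .$$

Hence $\delta/\sigma\ge h_*/6$. ∎

## Appendix E: Proofs of Main Results

**Proof of Proposition 1.** Extend each guard wire of $g$ to a path from a preparation to an output bit. There are no anchors, and $|E|\le4(T+1)$. For $W=1$ and $y=0$ we have $M_A(y,y)=1$. Lemma 5 gives an explicit frame of strength at least $C^{-T}$. The variables averaged in (2) are bounded by $C^T$. Lemma 3 and the bound for medians of means finish the proof. ∎

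**Proof of Theorem 1.** If $P^\circ=\bar P$, replace $W$ by the score that twirls its argument and then applies $W$. Its coefficients are supported on diagonal labelings. For either choice of $P^\circ$, its density $f^\circ$ belongs to a unital device, and

$$\hat f(x)\hat W(x)=\hat f^\circ(x)\hat W(x),\qquad\sum_{x\ne0}\hat f(x)\hat W(x)=\delta,\qquad\mathbb E_{\xi\sim P}W(\xi^A)^2\le\sigma^2\tag{E1}$$

for all $x$ and $A$. Refreshing all nodes and using Bessel's inequality gives $\sum_x\hat W(x)^2\le\sigma^2$.

Take $L=R$ in case (i), and $L=\lceil2\kappa^{-1}\log(16N/\eta)\rceil$ in case (ii). Fix a gate $g$ in layer $t$. By (L), its guard wires lie between layers $t-2$ and $t+2$.

*Step 1: candidate anchors.* If $t\ge2L+4$, choose a complete layer among $t-L-4$ and $t-L-3$. For each guard wire, form the set of gates in that layer from which the wire can be reached. If $t\le T-2L-4$, choose a complete layer among $t+L+3$ and $t+L+4$. For each guard wire, form the set of gates in that layer which can be reached from it.

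This gives at most eight sets. If there are none, then $T\le4L+8$, and the proof of Proposition 1 handles $g$ within the claimed cost. Assume that there is at least one. Call a full labeling *good* if each set contains an active gate.

*Step 2: good labelings carry half the signal.* In case (i), each set is a whole layer. By Lemma 6, every $x\ne0$ with $\hat f^\circ(x)\ne0$ is then good.

In case (ii), every gate either lies in a complete layer or has its predecessors and successors in the two adjacent layers, which are complete. The first part of (M) therefore shows that each set has at least $\min\{\kappa L,N/2\}$ gates. Apply Lemma 6 to $f^\circ$ and each set. By Cauchy–Schwarz,

$$\Big|\sum_{x\ne0,\ x\text{ not good}}\hat f^\circ(x)\hat W(x)\Big|\le\sigma\sqrt{64e^{-\kappa L}}\le\frac{\eta\sigma}2\le\frac\delta2 .$$

In both cases, $\sum_{x\text{ good}}\hat f(x)\hat W(x)\ge\delta/2$.

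*Step 3: fixing the anchors.* Order the gates. Partition the good labelings according to the first active gate in each set, and call these gates the anchors. There are at most $N^8$ classes, so one contributes at least $\delta/(2N^8)$.

For that class, let $D$ consist of the gates that precede the anchor within some set. Put $W'(\xi)=W(\xi^D)$. By Appendix A,

$$\sum_{x:\ \text{anchors active}}\hat f(x)\,\hat W'(x)\ge\frac\delta{2N^8}.\tag{E2}$$

*Step 4: grafting.* Extend each guard wire backward to its earlier anchor, or to a preparation if it has none. Extend it forward to its later anchor, or to an output bit if it has none. The resulting sets $E$ and $A$ of Lemma 5 have size $O(L)$.

By (A2), the left side of (E2) is the sum of $M_A(y,y)$, for the score $W'$, over labelings $y$ of $A$ with active anchors. There are at most $226^{|A|}$ such labelings. Applying Lemma 5 to the largest term gives a frame of strength at least $\delta(Ne^L)^{-C}$.

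*Step 5: estimation.* For each choice of anchors, fix the paths and list all frames $(W',A,x,y)$. This list depends only on the layout, on $L$ and on the score. It has at most $(Ne^L)^C$ entries for each gate and contains the frame of Step 4.

By (E1), each variable averaged in (2) has second moment at most $15^{2|A|}\sigma^2$. Lemma 3 and the bound for medians of means show that $(Ne^L)^C\log k/(\eta\epsilon)^2$ samples suffice for all gates at once. Each sample needs at most $kN^8$ evaluations of $W$. Substituting $L$ gives the two values of $\Gamma$. ∎

**Proof of Corollary 1.** (i) The twirled device belongs to $\mathcal C$, and its samples can be produced from those of the device. Define $W(\xi)$ as follows. Draw $i$ uniformly from $\{1,\dots,n\}$. Run the detector on $i-1$ fresh samples from $\bar P$, followed by $\xi$ and by $n-i$ samples from $\nu$. Return $1$ if it accepts and $0$ otherwise.

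The sum over $i$ telescopes, giving $\delta\ge1/(4n)$, while $\sigma\le1$. Apply Theorem 1 with $\eta=1/(4n)$. Each evaluation of the score uses one call and fewer than $n$ additional samples.

(ii) Take two independent batches and a secret fair coin. If the coin shows heads, relabel the second batch as in Appendix C. Run the learner on both batches, and guess heads if the outputs differ by more than $\vartheta/6$ in some coordinate. Accept if the guess is right.

On samples from the device, Lemma 4 shows that this accepts with probability at least $0.98$. On samples from $\nu$, the batches are independent of the coin, so it accepts with probability $1/2$. ∎

**Proof of Theorem 2.** (i) We use the Le Cam–Birgé theorem [20]. If a class of laws has a Hellinger $\zeta$-net of size $q$, then $C\log(2q)/\zeta^2$ samples from any law in the class give an estimate within Hellinger distance $C\zeta$, with probability $0.999$.

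A unital device is described by $O(k)$ numbers in $[-1,1]$. If two devices differ by at most $\tau$ in each number, their states and channels differ by $O(\tau)$ in trace and diamond norm. Their laws then satisfy $H^2\le2\,\mathrm{TV}\le Ck\tau$. There is therefore a $\zeta$-net with $\log q\le Ck\log(2k/\zeta)$.

Taking $\zeta=ch$, a first batch of $Ck\log(2k/h)/h^2$ samples from $P^\circ$ gives $\tilde P$ with $H(\tilde P,P^\circ)\le h/10$. Lemma 8 turns it into a score with signal-to-noise ratio at least $h/6$. Apply Theorem 1 to a second batch.

(ii) For any two laws, $\mathrm{TV}(P_1^{\otimes n},P_2^{\otimes n})\le\sqrt n\,H(P_1,P_2)$. This gives the bound for detection. By Lemma 4, the device and its $(g,7\epsilon)$-rotation differ by more than $2\epsilon$ in some parameter, so an estimator that learns both distinguishes them. Their Hellinger distance is at most $C\epsilon h$, which gives the second bound. ∎

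**Proof of Theorem 3.** Fix $g$, and let $A$ be its core. The score twirls its argument, runs the resulting circuit $m$ times on the reference, and returns $d$ times the fraction of shots equal to the resulting bitstring. Its coefficients are $\hat f'(x)$ on diagonal labelings and zero elsewhere.

By (A1) and (N), $\hat f(x)\hat W(x)\ge FF'\hat f_0(x)^2$ for every $x$. Both sides vanish unless $x$ is diagonal. Equation (A2) and Lemma 7 give

$$\sum_{y\text{ saturated}}M_A(y,y)\ge\frac{FF'}{81}.$$

Since $|A|\le7$, one of a bounded number of frames has strength at least $cFF'$.

For each circuit, average the variable in (2) over its $n$ shots. Use the same refreshed gates, twirl and reference shots for all of them, and refresh any bits in $A$ independently. This gives $J$ independent unbiased estimates of each moment. Each is bounded in modulus by $15^7dX/(nm)$, where $X$ counts the colliding pairs.

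Condition on the circuits and the twirl. Let $p_1$ and $p_2$ be the laws of the processed device shots and of the reference shots, and put $f_i=dp_i$. Sorting pairs of collisions by the shots they share gives

$$\mathbb E\Big(\frac{dX}{nm}\Big)^2\le\mathbb E\Big[\frac d{nm}f_1f_2+\frac1nf_1f_2^2+\frac1mf_1^2f_2+f_1^2f_2^2\Big].$$

On the right, the expectation is over the circuits, the twirl and a uniform bitstring, and Jensen's inequality was used for the last term.

Each of the two circuits is Haar distributed, and refreshing bits cannot increase a fourth moment. Thus $\mathbb Ef_i^4\le K$. By Hölder's inequality and $K\ge1$, the right side is at most $K(3+d/(nm))$. The same bound holds for $m=\infty$. Lemma 3 and the bound for medians of means complete the proof. ∎
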